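\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,breakcites}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\sA}{\mathsf A}
\newcommand{\sL}{\mathsf L}
\newcommand{\DN}{\Delta^{\mathrm N}}
\newcommand{\DR}{\Delta^{\mathrm R}}
\DeclareMathOperator{\sgn}{sgn}
\title{Competition versus Optimal Rebates in Liquid Auction Markets: Airy and Arcsine Laws for the Clearing Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
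\maketitle

\begin{abstract}
We ask how accurate the clearing price can be in the continuous-time auction of Mastrolia and Xu, and how much of this accuracy is due to rebates. We let the reference order rate $n$ tend to infinity, with unit market orders and with the two makers' order rates kept between fixed positive multiples of $n$. Suppose first that the investors' sensitivity to quotes is $o(n^{-1/2})$. Without rebates, all approximate Nash equilibria give the pricing error the same limit law. If the maximal quote speed $m$ then grows, the absolute error behaves like $(\sigma^4T/m)^{1/3}$ times the maximum of a Brownian motion with parabolic drift, where $\sigma$ is the volatility and $T$ the duration. This holds for makers of any fixed sizes, and no rebate with budget $o(n^2)$ improves the leading term. The exchange's optimal rebate instead makes quotes follow the sign of the order imbalance. The error is then a weighted arcsine variable plus Gaussian noise, and its mean square grows like $m^2$ instead of decaying like $m^{-2/3}$. For any bounded investor sensitivity, the optimal rebate still leaves a mean squared error at least proportional to $m^2$.
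\end{abstract}

\section{Introduction}

A closing auction is judged largely by the price it produces, since this price is used to value funds and to settle contracts. When orders accumulate in the book, the clearing price aggregates quotes of different ages, while the value of the asset keeps moving. Market makers can offset their stale orders with new ones, but they have less and less time to do so. It is natural to think that an exchange should pay them for this work.

\cite{MX25} build a continuous-time model of this situation. Two makers control the drift of their quotes and the rate at which they submit linear schedules. The exchange chooses rebates and a fee to minimize the mean squared pricing error plus its net outlay. The authors characterize the optimal rebate through a high-dimensional HJB equation, and conclude from a numerical solution that it brings the clearing price closer to the efficient price. We study the question behind this comparison. \emph{What is the smallest pricing error that rebates can buy in this market, and how far from it are the market without rebates and the market under the optimal rebate?}

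\subsection{Price formation in auctions}

For non-strategic order flow, \cite{MT15,DKV20} compute clearing price distributions, which are asymptotically Gaussian in liquid markets. \cite{JMR21} compute the mean squared error against a Brownian efficient price. Their takers can be strategic, and they leave strategic makers for future work. In \cite[Theorem 2]{MX24}, one informed trader who sends a single order at the close divides the mean squared error by four. \cite{GM26} study optimal liquidation with a closing auction. We know of no earlier limit law for the pricing error when makers steer their quotes strategically throughout the auction.

\subsection{Rebates and market quality}

In limit order books, optimal contracts with market makers reduce spreads \cite{EMRT21}; see \cite{BPR21} for several makers and \cite{CDGR26} for option markets. In a one-period auction, fees can restore trade \cite{DKMR23}. There is also an opposite force, known from the literature on common intermediaries \cite{BW85}: a party that contracts with all competitors internalizes their joint profit. In the auction, this profit is the order imbalance times the pricing error. We determine when it prevails and what it does to the price.

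\paragraph{Contributions and scope.}
Let $n$ be the reference order rate, $c_n$ the sensitivity of investors to quotes, and $m$ the maximal drift of a quote. Our theorems concern the limit $n\to\infty$ of the model in Section \ref{sec:model}. Limits in $m$ are taken afterwards. Put
\[
\ell=\Big(\frac{\sigma^4T}{m}\Big)^{1/3},\qquad \sA=\max_{x\ge0}\Big(W_x-\frac{x^2}2\Big),
\]
where $W$ is a standard Brownian motion.
\begin{itemize}
\item \textbf{Competition gives an Airy law.} If $c_n=O(n^{-1/2})$, the game without rebates has approximate equilibria, and they all give the same limit law to the pricing error. For large $m$, the absolute error is asymptotically distributed as $\ell\sA$, even for makers of unequal sizes (Theorem \ref{thm:nash}).
\item \textbf{Rebates cannot improve the leading term.} If $c_n\to0$, we find for every $m$ the stochastically smallest error attainable with a budget $o(n^2)$. It too behaves like $\ell\sA$ for large $m$ (Theorem \ref{thm:floor}). Fee revenue is only $O(n)$.
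\item \textbf{The optimal rebate gives an arcsine law.} If $c_n=o(n^{-1/2})$, we solve the exchange's problem in the limit (Theorem \ref{thm:opt}). Under the objective of \cite{MX25}, the optimal rebate multiplies the mean squared error by a factor of order $m^{8/3}$ for large $m$. For makers of equal size it increases this error for every $m$ (Corollary \ref{cor:compare}).
\item \textbf{The distortion persists with sensitive investors.} For any bounded sequence $c_n$, the optimal rebate leaves a root mean squared error of at least an explicit multiple of $mT$ (Theorem \ref{thm:sens}).
\end{itemize}

We borrow several tools. The tracking lemma of Section \ref{sec:track} is the predicted miss principle of \cite{Be76}; see also \cite{IW77,Sh81}. The law of $\sA$ is known from \cite{Gr89,JLM10}. Reducing a contracting problem with risk-neutral agents to the first best is classical \cite{Ho82}. We treat a zero-sum game by a BSDE as in \cite{HL95}, and smooth its Hamiltonian as in \cite{HM14,JMR21}. The main new work concerns the game without rebates. Its strategies depend on the whole history, so we must show that threats cannot sustain other outcomes.

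Section \ref{sec:model} presents the model and its liquid limit. Section \ref{sec:nash} solves the game without rebates, and Section \ref{sec:exchange} the exchange's problem. Section \ref{sec:policy} gives the financial interpretation. Technical lemmas are proved in the appendices.

\section{The auction market model}\label{sec:model}

\subsection{The auction market}

We use the model of \cite{MX25}, with the exponential investor intensities and unit market orders of its numerical study. We write $n$ for its $\lambda_0$ and $m$ for its $\mu_\infty$.

Under a reference measure $\PP^0$, the canonical space carries independent Brownian motions $W,W^p,W^q$ and Poisson processes $X^1,X^2,N^p,N^q$ of rate $n$. They generate the augmented filtration $\mathbb F$. The efficient price and the quotes of the makers $i\in\{p,q\}$ are
\[
P^*_t=P^*_0+\sigma W_t,\qquad P^i_t=P^*_0+\sigma W^i_t,\qquad t\in[0,T].
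\]
Fix $\kappa\in(0,1)$. Maker $i$ chooses a predictable process $\alpha^i=(\mu^i,\lambda^i)$ with values in $[-m,m]\times[\kappa n,n/\kappa]$. A profile $\alpha=(\alpha^p,\alpha^q)$ defines a measure $\PP^\alpha\sim\PP^0$ by Girsanov's theorem. Under this measure,
\[
dP^i_t=\mu^i_t\,dt+\sigma\,d\tilde W^i_t,
\]
the process $(W,\tilde W^p,\tilde W^q)$ is a standard Brownian motion, and $N^i$ has intensity $\lambda^i$. The processes $X^1$ and $X^2$ count the buy and sell market orders that are not cancelled. Their intensities are
\[
n\vartheta_te^{-d}e^{-c(\mu^p_t+\mu^q_t)}\qquad\text{and}\qquad n\vartheta_te^{-d}e^{c(\mu^p_t+\mu^q_t)}.
\]
Here $d\ge0$ is the fee and $c\ge0$ is the investors' sensitivity. The non-decreasing function $\vartheta:[0,T]\to(0,1]$ is the probability that an order survives. We set $\Theta_t=\int_0^t\vartheta_sds$, and call $M=X^1-X^2$ the imbalance.

At each jump time $t$ of $N^i$, maker $i$ submits the schedule $x\mapsto K^i(P^i_t-x)$, where $K^i>0$. The depth of the book is $D=K^pN^p_T+K^qN^q_T$. The clearing price and the pricing error are
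\[
P^{cl}_T=\frac1D\Big(M_T+\sum_iK^i\int_0^TP^i_t\,dN^i_t\Big),\qquad \Delta=P^{cl}_T-P^*_T.
\]
On $\{D=0\}$ we set $\Delta=0$, as in \cite{MX25}, and read $1/D$ as $0$. The trading profit of maker $i$ is $g^i=K^i\Delta\int_0^T(P^{cl}_T-P^i_t)\,dN^i_t$. Market clearing gives
\begin{equation}\label{eq:joint}
g^p+g^q=M_T\Delta.
\end{equation}

A rebate is a pair $\xi=(\xi^p,\xi^q)$ of $\mathcal F_T$-measurable variables with $\sup_\alpha\E^\alpha|\xi|^2<\infty$. The payoff of maker $i$ and the cost of the exchange are
\begin{align*}
V^i(\xi,\alpha)&=\E^\alpha\Big[g^i+\xi^i-\frac12\int_0^T(\lambda^i_t-n)^2dt\Big],\\
\rho(\xi,\alpha)&=\E^\alpha\big[\gamma\Delta^2+\xi^p+\xi^q-d(X^1_T+X^2_T)\big].
\end{align*}
The objective of \cite{MX25} has $\gamma=1$; we allow any weight $\gamma\ge0$. A \emph{policy} is a pair $(\xi,\alpha)$ such that $\alpha$ is a Nash equilibrium under $\xi$ and $V^i(\xi,\alpha)\ge R^i_0$ for both makers, where $R_0^i$ is a reservation utility. The exchange minimizes $\rho$ over policies.

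\subsection{Mathematical framework: the liquid limit}

We let $n\to\infty$ with $\sigma,T,m,\kappa,K^p,K^q,\vartheta$ fixed. Throughout, $c=c_n$ is bounded and $d=d_n$ converges to some $d_\infty<\infty$. Constants $C$ do not depend on $n$, on the fee or on the controls. We write $\|\cdot\|$ for the $L^2$ norm under the measure at hand, and set $\sgn0=1$. Define
\[
a_t=1-\frac tT,\qquad w_i=\frac{K^i}{K^p+K^q},\qquad h=w_p^2+w_q^2,\qquad k=\frac{TK^pK^q}{K^p+K^q}.
\]
The \emph{predicted errors} of the makers and of the market are
\[
e^i_t=\sigma\int_0^ta_s\,dW^i_s-\sigma W_t,\qquad S_t=w_pe^p_t+w_qe^q_t.
\]
Integration by parts gives $e^i_T=\frac1T\int_0^TP^i_t\,dt-P^*_T$. Put $B^i_t=\sigma\int_0^ta_s\,d\tilde W^i_s-\sigma W_t$, $B=w_pB^p+w_qB^q$ and $\bar\mu=w_p\mu^p+w_q\mu^q$. Under $\PP^\alpha$,
\begin{equation}\label{eq:S}
de^i_t=a_t\mu^i_t\,dt+dB^i_t,\qquad dS_t=a_t\bar\mu_t\,dt+dB_t,\qquad d\langle B\rangle_t=\sigma^2(1+ha_t^2)\,dt.
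\end{equation}
Finally, let
\[
G(x)=(w_px^p+w_qx^q)(x^q-x^p),\qquad \chi(\alpha)=\sum_i\E^\alpha\int_0^T\Big(\frac{\lambda^i_t}n-1\Big)^2dt.
\]
The total expected intensity cost of the makers is $n^2\chi(\alpha)/2$. The next lemma is proved in Appendix \ref{app:fluid}.

\begin{lemma}[Liquid limit]\label{lem:fluid}
\begin{itemize}
\item[(i)] For each $r<\infty$, the variables $\Delta$, $g^p/n$ and $g^q/n$ are bounded in $L^r(\PP^\alpha)$, uniformly in $n$, $d$ and $\alpha$.
\item[(ii)] If $\chi(\alpha_n)\to0$, then $\|\Delta-M_T/D-S_T\|\to0$ under $\PP^{\alpha_n}$. If moreover $c_n\to0$, then
\[
\|\Delta-S_T\|+\|g^p/n-kG(e_T)\|+\|g^q/n+kG(e_T)\|\to0.
\]
\item[(iii)] If $\Phi\ge0$ is a functional of $(W,W^p,W^q)$, then $\E^\alpha\Phi\le C(\E^0\Phi^2)^{1/2}$.
\end{itemize}
\end{lemma}

\subsection{Tracking the efficient price}\label{sec:track}

In \eqref{eq:S} the control is multiplied by $a_t$, which vanishes at the close, while the noise persists. This is the origin of the parabola in $\sA$.

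\begin{lemma}[Predicted miss]\label{lem:track}
On any filtered space, let $I$ be a continuous martingale with $I_0=0$, such that $d\langle I\rangle_t/dt$ is deterministic and lies between two positive constants. Let $f$ be the unique strong solution of
\[
df_t=-ma_t\sgn(f_t)\,dt+dI_t,\qquad f_0=0.
\]
Then $|f_t|$ has the law of $\max_{r\le t}\big(I_t-I_r-m\int_r^ta_sds\big)$. If $x_t=\int_0^ta_s\nu_sds+I_t$ for a progressive process $\nu$ with $|\nu|\le m$, then $|x_T|$ stochastically dominates $|f_T|$, and
\begin{equation}\label{eq:proj}
\E[f_T(x_T-f_T)]\ge0,\qquad \E(x_T-f_T)^2\le\E x_T^2-\E f_T^2.
\end{equation}
\end{lemma}

\begin{proof}
After a deterministic time change, the equation has unit diffusion and bounded measurable drift. It therefore has a unique strong solution \cite{Zv74}. The martingale $\hat I=\int\sgn(x)\,dI$ has the law of $I$. By Tanaka's formula, for $r\le t$,
\[
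|x_t|\ge|x_t|-|x_r|\ge\hat I_t-\hat I_r-m\int_r^ta_sds.
\]
If $x=f$ and $r$ is the last zero of $f$ in $[0,t]$, both inequalities are equalities. This proves the two claims on laws. Hence $f_T$ has minimal $L^2$ norm in the convex set of attainable terminal values, which gives \eqref{eq:proj}.
\end{proof}

For $u\in[0,1]$, define
\[
\sL_u=\max_{0\le s\le T}\Big(\sigma W_{s+us^3/(3T^2)}-\frac{ms^2}{2T}\Big),\qquad\text{and let}\qquad \varepsilon=\frac{\sigma}{m\sqrt T}.
\]
By time reversal, $|f_T|$ has the law of $\sL_h$ when $I=B$, and the law of $\sL_1$ when $I=B^i$. Fast quotes correspond to small $\varepsilon$, and $\ell=\sigma\sqrt T\,\varepsilon^{1/3}$. The following lemma is proved in Appendix \ref{app:scale}.

\begin{lemma}[Fast quotes]\label{lem:scale}
The variable $\sL_u$ is non-decreasing in $u$. As $\varepsilon\to0$, $\sL_0/\ell$ converges in law to $\sA$, and $\|\sL_u\|=\ell\,(\|\sA\|+O(\varepsilon^{2/3}))$ uniformly in $u$.
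\end{lemma}

\begin{remark}[The Airy law]
Let $z_j$ be the zeros of the Airy function $\mathrm{Ai}$, and let $\mathrm{Hi}$ be Scorer's function. By \cite[Theorems 2.2 and 2.6]{JLM10}, $\E\sA=0.6955\ldots$ and
\[
\PP(\sA>x)=\pi\sum_{j\ge1}\frac{\mathrm{Hi}(z_j)}{\mathrm{Ai}'(z_j)}\,\mathrm{Ai}(z_j+2^{1/3}x),\qquad x>0.
\]
\end{remark}

\section{Nash equilibria without rebates}\label{sec:nash}

In this section $\xi=0$, and we write $V^i(\alpha)$ for the payoffs. Trading profits are of order $n$, which suggests the following notion.

\begin{definition}
A sequence of profiles $(\alpha_n)$ is an \emph{asymptotic equilibrium} if the supremum of the gains that either maker can obtain by a unilateral deviation from $\alpha_n$ is $o(n)$.
\end{definition}

Every sequence of exact Nash equilibria qualifies. We do not need, and do not claim, that exact equilibria exist for finite $n$.

\subsection{Best responses in the limit game}

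By Lemma \ref{lem:fluid}, the game is close to a zero-sum game in which $p$ maximizes $\E G(e_T)$. In the next lemma, $U$ plays the role of the gradient of its value function. The proof is in Appendix \ref{app:game}.

\begin{lemma}[Limit game]\label{lem:game}
There exist a constant $v_0$, continuous processes $U^p,U^q$ and predictable processes $H^{ij}$, $i,j\in\{p,q\}$, with the following properties. They are adapted functionals of $(W,W^p,W^q)$ that do not depend on $n$, and $\E^0[\sup_t|U_t|^2+\int_0^T|H_t|^2dt]<\infty$. Set
\[
\hat\mu^p=m\sgn U^p,\qquad \hat\mu^q=-m\sgn U^q,\qquad r_j=\int_0^Ta_t|\mu^j_t-\hat\mu^j_t|\,|U^j_t|\,dt.
\]
Then $H^{ij}=0$ almost everywhere on $\{U^j=0\}$, and for every profile $\alpha$,
\begin{align}
\E^\alpha G(e_T)&=v_0-\E^\alpha r_p+\E^\alpha r_q,\label{eq:regret}\\
\E^\alpha[\partial_iG(e_T)\mid\mathcal F_t]&=U^i_t+\sum_j\E^\alpha\Big[\int_t^T(\mu^j_s-\hat\mu^j_s)H^{ij}_s\,ds\Bigm|\mathcal F_t\Big].\label{eq:grad}
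\end{align}
\end{lemma}

We would like to test an equilibrium against the deviation $(\hat\mu^p,n)$. However, $q$ could react to it by changing its order rate drastically, and Lemma \ref{lem:fluid}(ii) would no longer apply. Such a threat costs $q$ little if it concerns histories that are rare in equilibrium. The next lemma shows that these histories remain rare after the deviation. Recall that $\Q_n$ is \emph{contiguous} to $\PP_n$ if $\PP_n(A_n)\to0$ implies $\Q_n(A_n)\to0$.

\begin{lemma}[No hidden threats]\label{lem:contig}
Assume $c_n=O(n^{-1/2})$, and let $(\alpha_n)$ be an asymptotic equilibrium. Let $\Q^i_n$ be the measure obtained when maker $i$ deviates to $(\hat\mu^i,n)$. Then $\chi(\alpha_n)=O(1/n)$, and $\Q^i_n$ and $\PP^{\alpha_n}$ are mutually contiguous.
\end{lemma}

\begin{proof}
We take $i=p$, drop the index $n$, and write $\PP=\PP^\alpha$ and $\lambda=\lambda^p$. Choose $\eta=\eta_n>0$ tending to $0$ such that no deviation gains more than $\eta n$. A maker who uses the rate $n$ earns at least $-Cn$, and expected trading profits never exceed $Cn$. Hence the intensity costs are $O(n)$, that is, $\chi(\alpha)=O(1/n)$.

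Let $\mathcal H$ denote relative entropy. For any two measures and any event $A$,
\[
\Q_1(A)\log\frac1{\Q_2(A)}\le\mathcal H(\Q_1|\Q_2)+\log2.
\]
Thus bounded entropy implies that $\Q_1$ is contiguous to $\Q_2$. Girsanov's formula and the inequality $x\log(x/y)-x+y\le(x-y)^2/y$ give, for any two profiles,
\[
\mathcal H(\PP^{\alpha'}|\PP^{\alpha''})\le C\Big(1+nc_n^2+\frac1n\sum_j\E^{\alpha'}\int_0^T(\lambda'^{\,j}_t-\lambda''^{\,j}_t)^2dt\Big).
\]
Let $\Q'$ be the measure obtained when $p$ deviates to $(\mu^p,n)$. The last bound shows that $\PP$ is contiguous to $\Q^p$, and that $\Q^p$ is contiguous to $\Q'$. It remains to prove that $\Q'$ is contiguous to $\PP$.

The density process $Z$ of $\PP$ with respect to $\Q'$ solves $dZ_t=Z_{t-}(\lambda_t/n-1)(dN^p_t-n\,dt)$. The mixture $\PP^\eta=(1-\eta)\PP+\eta\Q'$ has density $Z^\eta=(1-\eta)Z+\eta$. With $\pi_t=(1-\eta)Z_{t-}/Z^\eta_{t-}\in[0,1]$, we have
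\[
dZ^\eta_t=Z^\eta_{t-}\,y_t\,(dN^p_t-n\,dt),\qquad y_t=\pi_t(\lambda_t/n-1).
\]
So $\PP^\eta$ is produced by the admissible deviation $(\mu^p,\,n+\pi(\lambda-n))$. This deviation changes the expected trading profit by at most $C\eta n$. Its intensity cost is
\[
\frac12\E^{\Q'}\int_0^TZ^\eta_t\pi_t^2(\lambda_t-n)^2dt=\frac{1-\eta}2\,\E^\PP\int_0^T\pi_t(\lambda_t-n)^2dt.
\]
Since it gains at most $\eta n$, we get $\E^\PP\int_0^T(1-\pi_t)(\lambda_t-n)^2dt\le C\eta n$. As $1-\pi_t=\eta/Z^\eta_{t-}$, this reads
\[
\E^\PP\int_0^T\frac{(\lambda_t-n)^2}{nZ^\eta_t}\,dt\le C.
\]
Now $y_t\ge\kappa-1$, so $y_t-\log(1+y_t)\le Cy_t^2$. Also $\pi_t^2\le Z_{t-}/Z^\eta_{t-}$. Therefore
\[
\mathcal H(\Q'|\PP^\eta)=\E^{\Q'}\int_0^Tn\big(y_t-\log(1+y_t)\big)dt\le C\,\E^\PP\int_0^T\frac{(\lambda_t-n)^2}{nZ^\eta_t}\,dt\le C.
\]
Hence $\Q'$ is contiguous to $\PP^\eta$. Since $\PP^\eta(A)\le\PP(A)+\eta$ and $\eta\to0$, it is contiguous to $\PP$.
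\end{proof}

\subsection{The equilibrium clearing price}

\begin{theorem}[Airy law without rebates]\label{thm:nash}
Assume $c_n=O(n^{-1/2})$ and $\xi=0$.
\begin{itemize}
\item[(i)] The profiles $\alpha^i_n=(\hat\mu^i,n)$ form an asymptotic equilibrium.
\item[(ii)] There is a random variable $\DN$, whose law depends only on $\sigma,T,m$ and $K^p/K^q$, such that along every asymptotic equilibrium $\Delta\to\DN$ in law and $\|\Delta\|\to\|\DN\|$.
\item[(iii)] If $\varepsilon\le1$, then
\[
\|\sL_h\|\le\|\DN\|\le\|\sL_1\|+\frac{3|K^p-K^q|}{2\sqrt{K^pK^q}}\;\ell\,\varepsilon^{4/15}.
\]
As $\varepsilon\to0$ with $K^p/K^q$ fixed, $|\DN|/\ell\to\sA$ in law and $\|\DN\|=\ell\,(\|\sA\|+O(\varepsilon^{4/15}))$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step (a): existence.} By Lemma \ref{lem:fluid} and \eqref{eq:regret}, the profile in (i) pays $nkv_0+o(n)$ to maker $p$. Any sequence of profitable deviations has intensity cost $O(n)$, so Lemma \ref{lem:fluid}(ii) applies to it. Since $r_q=0$, it pays at most $nkv_0+o(n)$. The argument for $q$ is the same.

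\textit{Step (b): the regrets vanish.} Let $(\alpha_n)$ be any asymptotic equilibrium, and write $\E$ for $\E^{\alpha_n}$. The bounded variable $\int_0^T(\lambda^q_t/n-1)^2dt$ tends to $0$ in probability under $\PP^{\alpha_n}$. By Lemma \ref{lem:contig} it also does so under $\Q^p_n$. Thus Lemma \ref{lem:fluid}(ii) applies to the deviation of $p$, and likewise to that of $q$. By \eqref{eq:regret},
\[
\frac{V^p(\alpha_n)}{nk}\ge v_0+\E^{\Q^p_n}r_q-o(1),\qquad \frac{V^q(\alpha_n)}{nk}\ge-v_0+\E^{\Q^q_n}r_p-o(1).
\]
By Lemma \ref{lem:fluid}(ii), the left-hand sides sum to at most $o(1)$. Hence both expected regrets tend to $0$. The random variable $r_q$ is unchanged when $p$ deviates, and conversely. Contiguity therefore gives $r_p,r_q\to0$ in probability under $\PP^{\alpha_n}$. They are bounded by $2mT\sup_t|U_t|$, which is uniformly integrable by Lemma \ref{lem:fluid}(iii). So $\E r_p+\E r_q\to0$.

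For any $R>0$, Lemma \ref{lem:fluid}(iii) also gives
\[
\E\int_0^T|\mu^j_t-\hat\mu^j_t||H^{ij}_t|\,dt\le R\,\E r_j+C\Big(\E^0\int_0^T|H^{ij}_t|^2\mathbf 1_{\{|H^{ij}_t|>Ra_t|U^j_t|\}}dt\Big)^{1/2}.
\]
The last term does not depend on $n$. It vanishes as $R\to\infty$, because $H^{ij}=0$ on $\{U^j=0\}$. Consequently, by \eqref{eq:grad},
\begin{equation}\label{eq:adjoint}
\sup_{t\le T}\E\big|\E[\partial_iG(e_T)\mid\mathcal F_t]-U^i_t\big|\to0.
\end{equation}

\textit{Step (c): a variational inequality.} Put $\zeta=w_p-w_q$ and $|x|_w^2=w_p(x^p)^2+w_q(x^q)^2$. The linear map $F=(-\partial_pG,\partial_qG)$ satisfies
\[
F(x)=x+\zeta(x^p-x^q)(1,1),\qquad \langle F(x),x\rangle=2|x|_w^2.
\]
For a predictable process $\nu$ with values in $[-m,m]^2$, let $x^i(\nu)=\int_0^Ta_t\nu^i_tdt+B^i_T$. Thus $e_T=x(\mu)$. By \eqref{eq:adjoint}, uniformly in $\nu$,
\[
\E\big[\partial_iG(e_T)(x^i(\nu)-e^i_T)\big]=\E\int_0^Ta_t(\nu^i_t-\mu^i_t)U^i_t\,dt+o(1).
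\]
The integral is at most $r_p$ for $i=p$, and at least $-r_q$ for $i=q$. Hence
\begin{equation}\label{eq:avi}
\E\langle F(e_T),x(\nu)-e_T\rangle\ge-o(1).
\end{equation}

Let $\mathbb G$ be the filtration of the Brownian motion $(W,\tilde W^p,\tilde W^q)$. Let $\mathcal K$ be the set of all $x(\nu)$ with $\nu$ predictable for $\mathbb G$. It is a continuous affine image of a weakly compact convex set, so it is closed and convex in $L^2$. The bilinear form $\E\langle F(x),y\rangle$ is continuous and coercive. By the theorem of \cite{LS67}, there is a unique $x_*\in\mathcal K$ such that
\begin{equation}\label{eq:vi}
\E\langle F(x_*),x-x_*\rangle\ge0\qquad\text{for all }x\in\mathcal K.
\end{equation}
This problem is posed on Wiener space, so the law of $x_*$ depends only on $\sigma,T,m,w_p$.

Since $(W,\tilde W^p,\tilde W^q)$ is an $\mathbb F$-Brownian motion, $\E[\mu_t|\mathcal G_T]=\E[\mu_t|\mathcal G_t]$. Thus $\E[e_T|\mathcal G_T]\in\mathcal K$, and \eqref{eq:vi} also holds for $x=e_T$. Adding this to \eqref{eq:avi} with $x(\nu)=x_*$ gives $2\E|e_T-x_*|_w^2\le o(1)$. With Lemma \ref{lem:fluid}(ii), this proves (ii) for $\DN=w_px_*^p+w_qx_*^q$.

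\textit{Step (d): comparison with individual tracking.} Let $f^i$ be the process of Lemma \ref{lem:track} for $I=B^i$. Then $f_T=(f^p_T,f^q_T)\in\mathcal K$. Put $y=f_T-x_*$. By \eqref{eq:proj}, $\E[f^i_Ty^i]\le0$ for each $i$. Using \eqref{eq:vi} first, we obtain
\[
2\E|y|_w^2\le\E\langle F(f_T),y\rangle\le\zeta\,\E\big[(f^p_T-f^q_T)(y^p+y^q)\big].
\]
Since $|y^p+y^q|\le|y|_w/\sqrt{w_pw_q}$ and $|w_py^p+w_qy^q|\le|y|_w$, it follows that
\begin{equation}\label{eq:close}
\|\DN-w_pf^p_T-w_qf^q_T\|\le\frac{|K^p-K^q|}{2\sqrt{K^pK^q}}\,\|f^p_T-f^q_T\|.
\end{equation}

The function $\sgn$ is non-decreasing and $d\langle B^p-B^q\rangle_t=2\sigma^2a_t^2dt$. So for $0<s\le T$, It\^o's formula yields
\[
\E(f^p_T-f^q_T)^2\le4\,\E(f^p_{T-s})^2+\frac{2\sigma^2s^3}{3T^2}.
\]
On $[0,T-s]$ we have $ma_t\,dt\ge\frac{ms}{2\sigma^2T}\,d\langle B^p\rangle_t$. By Lemma \ref{lem:track}, $|f^p_{T-s}|$ is thus stochastically dominated by $\max_{v\ge0}(W_v-\frac{ms}{2\sigma^2T}v)$. This variable is exponential with mean $\sigma^2T/(ms)$. Taking $s=T\varepsilon^{2/5}$, we find
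\[
\E(f^p_T-f^q_T)^2\le\Big(8+\frac23\Big)\sigma^2T\varepsilon^{6/5}\le\big(3\ell\varepsilon^{4/15}\big)^2.
\]
As $\|f^i_T\|=\|\sL_1\|$, the upper bound in (iii) follows from \eqref{eq:close}.

Lemma \ref{lem:track} with $I=B$ shows that $|\DN|$ stochastically dominates $\sL_h$, which gives the lower bound. Lemma \ref{lem:scale} then gives the expansion of $\|\DN\|$. Finally, couple the variables so that $|\DN|\ge\sL_0\ge0$. Then $\E(|\DN|-\sL_0)^2\le\|\DN\|^2-\|\sL_0\|^2=o(\ell^2)$, which proves the convergence in law.
\end{proof}

\section{Exchange's problem: the effect of rebates}\label{sec:exchange}

\subsection{Reduction to the first best}

Define the joint surplus of the exchange and the makers by
\[
J(\alpha)=\E^\alpha\big[M_T\Delta-\gamma\Delta^2+d(X^1_T+X^2_T)\big]-\frac{n^2}2\chi(\alpha).
\]

\begin{proposition}\label{prop:fb}
Every policy satisfies $\rho(\xi,\alpha)\ge R^p_0+R^q_0-J(\alpha)$. Every profile $\alpha$ belongs to a policy in which both participation constraints bind, and equality then holds. Consequently, if a policy is within $\eta$ of the minimal cost, its profile is within $\eta$ of $\sup J$.
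\end{proposition}

\begin{proof}
By \eqref{eq:joint}, $\rho=V^p+V^q-J$. This proves the inequality. Given $\alpha$, set
\[
\xi^i=R^i_0-g^i+\int_0^T(\lambda^i_t-n)(dN^i_t-\lambda^i_tdt)+\frac12\int_0^T(\lambda^i_t-n)^2dt.
\]
For any profile $\alpha'$ we get $V^i(\xi,\alpha')=R^i_0-\frac12\E^{\alpha'}\int_0^T(\lambda'^{\,i}_t-\lambda^i_t)^2dt$. So $\alpha$ is an equilibrium and $V^i(\xi,\alpha)=R^i_0$.
\end{proof}

\subsection{The most accurate affordable rebate}

We call $\E^\alpha[\xi^p+\xi^q]-R^p_0-R^q_0$ the \emph{budget} of a policy.

\begin{theorem}[Best attainable error]\label{thm:floor}
Assume $c_n\to0$. For every sequence of policies with budget at most $o(n^2)$, and every continuous non-decreasing $\varphi:\mathbb R_+\to\mathbb R_+$,
\[
\liminf_{n\to\infty}\E^{\alpha_n}\varphi(|\Delta|)\ge\E\varphi(\sL_h).
\]
There are policies with budget $O(n)$ under which $|\Delta|\to\sL_h$ in law and $\|\Delta\|\to\|\sL_h\|$.
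\end{theorem}

\begin{proof}
By the participation constraints, $n^2\chi(\alpha_n)/2$ is at most the budget plus $\E^{\alpha_n}[g^p+g^q]$. The last term is $O(n)$. So $\chi(\alpha_n)\to0$ and $\|\Delta-S_T\|\to0$. By \eqref{eq:S} and Lemma \ref{lem:track}, $|S_T|$ stochastically dominates $\sL_h$. This proves the bound for the bounded, uniformly continuous functions $\varphi(\cdot\wedge R)$. Now let $R\to\infty$.

For the second claim, implement $\mu^i=-m\sgn S$ and $\lambda^i=n$ by Proposition \ref{prop:fb}. The budget is $-\E^\alpha[g^p+g^q]=O(n)$, and $|S_T|$ has the law of $\sL_h$.
\end{proof}

When Theorem \ref{thm:nash} applies, $\|\DN\|/\|\sL_h\|=1+O(\varepsilon^{4/15})$. If $K^p=K^q$, the ratio is $1+O(\varepsilon^{2/3})$. With fast quotes, affordable rebates can thus remove only a vanishing fraction of the competitive error.

\subsection{The optimal rebate}

A sequence of policies is \emph{asymptotically optimal} if its cost exceeds the infimum of $\rho$ by $o(\gamma_n+\sqrt n)$. Exactly optimal policies qualify whenever they exist.

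Let $B$ be a continuous martingale with the bracket in \eqref{eq:S}. Let $Y$ be an independent continuous martingale with $\langle Y\rangle_t=2e^{-d_\infty}\Theta_t$. Both start from $0$. For $\beta\in[0,1]$, define $S^\beta$ by
\begin{equation}\label{eq:Sbeta}
dS^\beta_t=ma_t\sgn\big((1-\beta)Y_t-2\beta S^\beta_t\big)\,dt+dB_t,\qquad S^\beta_0=0.
\end{equation}
For $\beta=0$ this is explicit. For $\beta>0$ it is the equation of Lemma \ref{lem:track}, with $f=S^\beta-\frac{1-\beta}{2\beta}Y$ and $I=B-\frac{1-\beta}{2\beta}Y$.

\begin{theorem}[Clearing price under the optimal rebate]\label{thm:opt}
Assume $c_n=o(n^{-1/2})$, $\gamma_n=o(n^2)$ and $\gamma_n/(\gamma_n+\sqrt n)\to\beta$. Along every asymptotically optimal sequence of policies, $(\Delta,M_T/\sqrt n)$ converges to $(S^\beta_T,Y_T)$ in law, and so do its second moments.
\end{theorem}

\begin{proof}
\textit{Step (a): the leading term.} Put $s_n=\gamma_n+\sqrt n$ and $\tilde J=(J-2nd_ne^{-d_n}\Theta_T)/s_n$. Let $Y^n$ be the martingale part of $M/\sqrt n$. Uniformly over profiles,
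\[
\E^\alpha[X^1_T+X^2_T]=2ne^{-d_n}\Theta_T\,(1+O(c_n^2)),\qquad \sup_t|M_t/\sqrt n-Y^n_t|\le C\sqrt n\,c_n\to0.
\]
By Lemma \ref{lem:fluid}(i), $\tilde J(\alpha)\le C-n^2\chi(\alpha)/(2s_n)$ for every $\alpha$, while $\tilde J\ge-C$ when $\lambda^p=\lambda^q=n$. Our profiles satisfy $\tilde J(\alpha_n)\ge\sup\tilde J-o(1)$, by Proposition \ref{prop:fb}. Hence $\chi(\alpha_n)=O(s_n/n^2)\to0$. Along any sequence of profiles with $\chi\to0$, Lemma \ref{lem:fluid} gives
\begin{equation}\label{eq:Jlim}
\tilde J\le\E\big[(1-\beta)Y^n_TS_T-\beta S_T^2\big]+o(1),
\end{equation}
with equality if $\lambda^p=\lambda^q=n$.

\textit{Step (b): limit points.} Under any sequence of profiles, $(B,Y^n)$ is a martingale with jumps of size at most $n^{-1/2}$. Its predictable brackets converge to those of $(B,Y)$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK86}, it converges in law to $(B,Y)$. The process $S-B$ is $m$-Lipschitz, so $(S,B,Y^n)$ is tight, and its fourth moments are bounded. By uniform integrability, in any limit point $(S,B,Y)$ the pair $(B,Y)$ is a martingale for the filtration of the triple. Moreover $dS_t=a_t\nu_tdt+dB_t$ for a progressive $\nu$ with $|\nu|\le m$.

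Among all such $S$, the functional $\mathcal I(S)=\E[(1-\beta)Y_TS_T-\beta S_T^2]$ is maximized by $S^\beta$, and every maximizer satisfies $S_T=S^\beta_T$ almost surely. For $\beta>0$, this follows from \eqref{eq:proj}, because
\[
\mathcal I(S)=\frac{(1-\beta)^2}{4\beta}\,\E Y_T^2-\beta\,\E\Big(S_T-\frac{1-\beta}{2\beta}Y_T\Big)^2.
\]
For $\beta=0$, it follows from $\mathcal I(S)=\E\int_0^Ta_t\nu_tY_t\,dt$, since $Y_t\neq0$ almost surely for $t>0$.

\textit{Step (c): the limit value is attainable.} The control in \eqref{eq:Sbeta} is adapted to $(B,Y)$. It can thus be approximated in $L^2(dt\otimes\PP)$ by step processes whose values are continuous $[-m,m]$-valued functions of finitely many past values of $(B,Y)$. Let both makers apply such a rule to $(B,M/\sqrt n)$, with $\lambda^i=n$. This defines a profile, since $B=S-\int a\bar\mu\,dt$ is determined recursively along the time grid. By Step (b), the continuous mapping theorem and the equality case of \eqref{eq:Jlim}, $\tilde J$ converges to the value of $\mathcal I$ for this rule. Therefore $\liminf_n\sup\tilde J\ge\mathcal I(S^\beta)$.

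By \eqref{eq:Jlim}, every limit point of the optimal sequence then maximizes $\mathcal I$. So it satisfies $S_T=S^\beta_T$. Since $\|\Delta-S_T\|\to0$ and fourth moments are bounded, the theorem follows.
\end{proof}

\begin{corollary}[Arcsine law]\label{cor:compare}
Assume $c_n=o(n^{-1/2})$ and $\gamma=1$. Along every asymptotically optimal sequence of policies, $\Delta$ converges in law, with its second moment, to
\[
\DR=m\int_0^T\Big(1-\frac tT\Big)\sgn(Y_t)\,dt+B_T.
\]
We have $\|\DR\|^2=\sigma^2T(1+h/3)+C_\vartheta\,m^2T^2$, where
\[
C_\vartheta=\frac4{\pi T^2}\int_0^T\!\!\int_0^ta_sa_t\arcsin\sqrt{\Theta_s/\Theta_t}\;ds\,dt.
\]
If $\vartheta$ is constant, $C_\vartheta=11/96$. As $m\to\infty$ with the other parameters fixed,
\[
\frac{\|\DR\|^2}{\|\DN\|^2}\sim\frac{C_\vartheta}{\E\sA^2}\Big(\frac{m\sqrt T}\sigma\Big)^{8/3}.
\]
If $K^p=K^q$, then $\|\DR\|^2\ge\|\DN\|^2+C_\vartheta m^2T^2$ for every $m>0$.
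\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:opt} with $\beta=0$. The second moment follows from the Gaussian identity $\E[\sgn Y_s\sgn Y_t]=\frac2\pi\arcsin\sqrt{\Theta_s/\Theta_t}$ for $s\le t$. The integrals of $\frac2\pi\arcsin\sqrt u$ against $du$ and $u\,du$ on $[0,1]$ are $1/2$ and $5/16$. For constant $\vartheta$, the substitution $s=ut$ thus gives
\[
C_\vartheta=2\int_0^1t(1-t)\Big(\frac12-\frac{5t}{16}\Big)dt=\frac{11}{96}.
\]
The ratio follows from Theorem \ref{thm:nash}(iii). If $K^p=K^q$, then $\DN=(f^p_T+f^q_T)/2$ by \eqref{eq:close}. Since $(x+y)(\sgn x+\sgn y)\ge0$, It\^o's formula gives $\|\DN\|^2\le\E B_T^2=\sigma^2T(1+h/3)$.
\end{proof}

\begin{remark}[Explicit rebate and fee]\label{rem:explicit}
In the setting of Corollary \ref{cor:compare}, consider
\[
\xi^i=R^i_0-mT-g^i+\int_0^T\sgn(M_{t-})\,dP^i_t.
\]
Whatever the opponent does, the unique best response is $\mu^i_t=m\sgn(M_{t-})$, $\lambda^i=n$, and it pays $R^i_0$. For this profile $\E[Y^n_TS_T]=m\E\int_0^Ta_t|Y^n_t|dt+o(1)\to\mathcal I(S^0)$. So the policy is asymptotically optimal, with no need for a favorable choice among equilibria.

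The estimates of Step (a) also give $\sup J=2nde^{-d}\Theta_T+O(\sqrt n)$, uniformly in $d\ge0$. If the exchange optimizes the fee as well, then $d_n\to1$ and the corollary still applies.
\end{remark}

\subsection{Investors with arbitrary sensitivity}

For larger $c_n$, the makers can create imbalance as well as follow it. We do not identify the limit law in this case, but we show that the error remains large. Put
\[
b_n=2ne^{-d_n}\Theta_T\sinh(2c_nm),\qquad v_n=2ne^{-d_n}\Theta_T\cosh(2c_nm),\qquad u_n=b_n+\sqrt{v_n}.
\]
Under every profile, $\E^\alpha[X^1_T+X^2_T]\le v_n$ and $\|M_T\|\le u_n$. Hence
\begin{equation}\label{eq:cs}
J(\alpha)\le d_nv_n+u_n\|\Delta\|.
\end{equation}

\begin{theorem}\label{thm:sens}
Let $c_n$ be any bounded sequence and let $\gamma_n=o(\sqrt n)$. Along every asymptotically optimal sequence of policies,
\[
\liminf_{n\to\infty}\|\Delta\|\ge\frac{\varrho}{100}\,mT,\qquad\text{where }\varrho=\sqrt{\frac{2\Theta_{T/2}}{\pi\Theta_T}}.
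\]
\end{theorem}

\begin{proof}
Passing to a subsequence, assume $b_n/\sqrt{v_n}\to r\in[0,\infty]$. Note that $\sqrt n=O(u_n)$ and $\varrho<0.8$. Since $M_T^2/D\ge0$, Lemma \ref{lem:fluid} shows that profiles with $\lambda^i=n$ satisfy
\[
J\ge d_n\E[X^1_T+X^2_T]+\E[M_TS_T]-o(u_n).
\]
We combine this with \eqref{eq:cs} and Proposition \ref{prop:fb} for two test profiles.

Suppose $r\ge\varrho/2$. Let both makers use the drift $m$ until time $2T/5$, and $-m$ afterwards. The expected volume is $v_n$, and $\E S_T=7mT/50$. As $\vartheta$ is non-decreasing, $\E M_T\ge b_n/5$. The variables $M_T$ and $S_T$ are independent. Along the optimal sequence we therefore have
\[
\liminf\|\Delta\|\ge\frac{7mT}{250}\lim\frac{b_n}{u_n}\ge\frac{7mT}{250}\,\frac{\varrho}{2+\varrho}\ge\frac{\varrho\,mT}{100}.
\]

Suppose $r<\varrho/2$, so that $c_n=O(n^{-1/2})$. Let both makers use the drift $0$ until time $T/2$, and $m\sgn M_{T/2}$ afterwards. The expected volume is $v_n-O(1)$. Moreover $S_T=\frac{mT}8\sgn M_{T/2}+B_T$, with $B_T$ independent of $M$. By the central limit theorem,
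\[
\E[M_TS_T]\ge\frac{mT}8\big(\E|M_{T/2}|-b_n\big)=\frac{mT}8\,(\varrho-r+o(1))\sqrt{v_n}.
\]
Along the optimal sequence, this gives $\liminf\|\Delta\|\ge\frac{mT}8\,\frac{\varrho-r}{1+r}\ge\frac{\varrho\,mT}{100}$.
\end{proof}

\section{Financial insights and policy recommendations}\label{sec:policy}

For $c_n=o(n^{-1/2})$, $\gamma=1$ and no cancellations, our results read as follows. The equivalents are for $m\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
\textbf{Regime}&\textbf{Limit of $\E|P^{cl}_T-P^*_T|^2$}\\\hline
Most accurate affordable rebate&$\sim\E[\sA^2]\,(\sigma^4T/m)^{2/3}$\\
No rebate&$\sim\E[\sA^2]\,(\sigma^4T/m)^{2/3}$\\
Passive makers ($\mu^i=0$, $\lambda^i=n$)&$\sigma^2T(1+h/3)$\\
Exchange's optimal rebate&$\sigma^2T(1+h/3)+\frac{11}{96}m^2T^2$\\\hline
\end{tabular}
\end{center}

\paragraph{The role of competition.}
For equal sizes, $G(e_T)=\frac12\big((e^q_T)^2-(e^p_T)^2\big)$. The auction itself is then a contest in accuracy, with stakes of order $n$. For unequal sizes each maker also reacts to the other's error, and \eqref{eq:close} shows that this matters little when quotes are fast.

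\paragraph{The role of the rebate.}
Each dollar that the makers earn from investors is a dollar that the exchange need not pay them. The exchange thus maximizes $M_T\Delta-\gamma\Delta^2$, and its target for the error is $M_T/(2\gamma)$. The rebate of Remark \ref{rem:explicit} cancels the contest, then pays the makers to raise their quotes when buyers outnumber sellers and to lower them otherwise. Under the assumptions of Theorem \ref{thm:opt}, a penalty for mispricing changes the limit law only when its weight reaches the order $\sqrt n$. Weights with $\sqrt n\ll\gamma_n\ll n^2$ give the error $\sL_h$, which competition nearly achieves alone when quotes are fast. In this regime, price discovery gives little reason to offer rebates.

\paragraph{Comparison with the numerical study of Mastrolia and Xu.}
Inequality \eqref{eq:cs} is not asymptotic. Take their Apple calibration: $n=100$, $T=10$, $\sigma=1.76$, $m=60$, $c=0.1$, $d=3$, $K^i=\gamma=1$ and $\vartheta_t=1\wedge(\frac12+\frac1{1+T-t})$. Then $b_n\approx v_n\approx5.84\times10^6$. Under $\mu^i=-m$ and $\lambda^i=n$, the depth $D$ is Poisson with mean $2000$ and independent of $M$. From $\E[1/D]\ge1/2001$ and $\E[1/D^2]\le6/2000^2$ we get
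\[
\E[M_T\Delta]\ge b_n\Big(\frac{b_n}{2001}-\frac{mT}2\Big)\ge2600\,b_n,\qquad \E\Delta^2\le20\,b_n.
\]
By \eqref{eq:cs}, every profile with at least the same surplus has $\|\Delta\|>2500$. The mean squared error of $144$ reported in \cite{MX25} comes from training over contracts with bounded coefficients, with one extra resting order in the book. It should not be read as the error at the optimum over all contracts.

\paragraph{Limitations.}
We make no claim about the game without rebates when $\sqrt n\,c_n$ is unbounded. Investor arrivals can then reveal deviations in quotes, and the proof of Lemma \ref{lem:contig} fails. The game without rebates also takes the presence of both makers as given. Payments may still be needed to secure their participation, or to support an illiquid auction.

{\small
\begin{thebibliography}{99}
\bibitem[Baldacci et al., 2021]{BPR21} Baldacci, B., Possama\"i, D., and Rosenbaum, M. (2021). Optimal make-take fees in a multi market-maker environment. \emph{SIAM J. Financial Math.}, 12.
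\bibitem[Bene\v s, 1976]{Be76} Bene\v s, V. E. (1976). Full ``bang'' to reduce predicted miss is optimal. \emph{SIAM J. Control Optim.}, 14.
\bibitem[Bernheim and Whinston, 1985]{BW85} Bernheim, B. D. and Whinston, M. D. (1985). Common marketing agency as a device for facilitating collusion. \emph{RAND J. Econ.}, 16.
\bibitem[Cohen et al., 2026]{CDGR26} Cohen, S. N., Drake, L., Guo, Z., and Reisinger, C. (2026). Liquidity provision and rebate design in option markets. arXiv:2609.26606.
\bibitem[Derchu et al., 2023]{DKMR23} Derchu, J., Kavvathas, D., Mastrolia, T., and Rosenbaum, M. (2023). Equilibria and incentives for illiquid auction markets. arXiv:2307.15805.
\bibitem[Derksen et al., 2020]{DKV20} Derksen, M., Kleijn, B., and de Vilder, R. (2020). Clearing price distributions in call auctions. \emph{Quant. Finance}, 20.
\bibitem[El Euch et al., 2021]{EMRT21} El Euch, O., Mastrolia, T., Rosenbaum, M., and Touzi, N. (2021). Optimal make-take fees for market making regulation. \emph{Math. Finance}, 31.
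\bibitem[Ethier and Kurtz, 1986]{EK86} Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\bibitem[Graf and Mastrolia, 2026]{GM26} Graf, J. and Mastrolia, T. (2026). Learning optimal liquidation with closing auctions. arXiv:2601.17247.
\bibitem[Groeneboom, 1989]{Gr89} Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields}, 81.
\bibitem[Hamad\`ene and Lepeltier, 1995]{HL95} Hamad\`ene, S. and Lepeltier, J.-P. (1995). Zero-sum stochastic differential games and backward equations. \emph{Systems Control Lett.}, 24.
\bibitem[Hamad\`ene and Mu, 2014]{HM14} Hamad\`ene, S. and Mu, R. (2014). Bang--bang-type Nash equilibrium point for Markovian nonzero-sum stochastic differential game. \emph{C. R. Math.}, 352.
\bibitem[Holmstr\"om, 1982]{Ho82} Holmstr\"om, B. (1982). Moral hazard in teams. \emph{Bell J. Econ.}, 13.
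\bibitem[Ikeda and Watanabe, 1977]{IW77} Ikeda, N. and Watanabe, S. (1977). A comparison theorem for solutions of stochastic differential equations and its applications. \emph{Osaka J. Math.}, 14.
\bibitem[Janson et al., 2010]{JLM10} Janson, S., Louchard, G., and Martin-L\"of, A. (2010). The maximum of Brownian motion with parabolic drift. \emph{Electron. J. Probab.}, 15.
\bibitem[Jusselin et al., 2021]{JMR21} Jusselin, P., Mastrolia, T., and Rosenbaum, M. (2021). Optimal auction duration: A price formation viewpoint. \emph{Oper. Res.}, 69.
\bibitem[Lions and Stampacchia, 1967]{LS67} Lions, J.-L. and Stampacchia, G. (1967). Variational inequalities. \emph{Comm. Pure Appl. Math.}, 20.
\bibitem[Mastrolia and Xu, 2024]{MX24} Mastrolia, T. and Xu, T. (2024). Clearing time randomization and transaction fees for auction market design. arXiv:2405.09764.
\bibitem[Mastrolia and Xu, 2025]{MX25} Mastrolia, T. and Xu, T. (2025). Optimal rebate design: Incentives, competition and efficiency in auction markets. arXiv:2501.12591.
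\bibitem[Muni Toke, 2015]{MT15} Muni Toke, I. (2015). Exact and asymptotic solutions of the call auction problem. \emph{Market Microstructure and Liquidity}, 1.
\bibitem[Pardoux and Peng, 1992]{PP92} Pardoux, E. and Peng, S. (1992). Backward stochastic differential equations and quasilinear parabolic partial differential equations. \emph{Lecture Notes in Control and Inform. Sci.}, 176.
\bibitem[Shreve, 1981]{Sh81} Shreve, S. E. (1981). Reflected Brownian motion in the ``bang-bang'' control of Brownian drift. \emph{SIAM J. Control Optim.}, 19.
\bibitem[Zvonkin, 1974]{Zv74} Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR Sb.}, 22.
\end{thebibliography}
}

\appendix

\section{Proof of Lemma \ref{lem:fluid}}\label{app:fluid}

Put $\omega_i=K^iN^i_T/D$ and $\bar e^i=\frac1{N^i_T}\int_0^T(P^i_t-P^*_T)\,dN^i_t$, with $\bar e^i=0$ if $N^i_T=0$. The definitions give
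\begin{equation}\label{eq:algebra}
\Delta=\frac{M_T}D+\omega_p\bar e^p+\omega_q\bar e^q,\qquad g^p=\big(\omega_pM_T+D\omega_p\omega_q(\bar e^q-\bar e^p)\big)\Delta,
\end{equation}
and symmetrically for $g^q$.

\textit{Proof of (i).} Both $|\bar e^i|$ and $|e^i_T|$ are at most $mT+\sigma\max_t|\tilde W^i_t|+\sigma|W_T|$. All intensities are $O(n)$, so $D/n$ and $(X^1_T+X^2_T)/n$ are bounded in every $L^r$. The compensator of $M$ is $O(nc_n)$. By the Burkholder--Davis--Gundy inequality, the $L^r$ norm of $M_T$ is therefore $O(nc_n+\sqrt n)$.

The process $\exp\big(-N^p_t+(1-e^{-1})\int_0^t\lambda^p_sds\big)$ is a martingale and $\lambda^p\ge\kappa n$. Hence
\[
\PP^\alpha(N^p_T\le\kappa nT/2)\le\exp\big(-(1/2-e^{-1})\kappa nT\big).
\]
Since always $n/D\le n/\min(K^p,K^q)$, the variable $n/D$ is bounded in every $L^r$. So $M_T/D$ is $O(c_n+n^{-1/2})$ in every $L^r$. Now (i) follows from \eqref{eq:algebra}.

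\textit{Proof of (ii).} For $\phi=1$ or $\phi=\sigma W^i$,
\[
\frac1n\int_0^T\phi_t\,dN^i_t-\int_0^T\phi_t\,dt=\frac1n\int_0^T\phi_t(dN^i_t-\lambda^i_tdt)+\int_0^T\phi_t\Big(\frac{\lambda^i_t}n-1\Big)dt.
\]
The right-hand side is $O(n^{-1/2}+\chi(\alpha_n)^{1/2})$ in $L^1$. Thus $N^i_T/n\to T$, $\omega_i\to w_i$, $D\omega_p\omega_q/n\to k$ and $\bar e^i-e^i_T\to0$ in probability. By \eqref{eq:algebra}, the convergences in (ii) hold in probability. The moment bounds above upgrade them to $L^2$.

\textit{Proof of (iii).} Let $\bar\PP$ be obtained from $\PP^0$ by changing only the four intensities to their values under $\PP^\alpha$. Under $\bar\PP$, $(W,W^p,W^q)$ is still a standard Brownian motion. The density $d\PP^\alpha/d\bar\PP$ is the stochastic exponential of $\sum_i\int\mu^i\,dW^i/\sigma$, whose second moment is at most $e^{2m^2T/\sigma^2}$. Apply the Cauchy--Schwarz inequality.\qed

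\section{Proof of Lemma \ref{lem:scale}}\label{app:scale}

Increasing $u$ makes the clock $s+us^3/(3T^2)$ reach each of its values earlier, and so with a smaller penalty. This proves monotonicity. Put $\delta=\varepsilon^{2/3}$ and $s=\delta Tx$. By Brownian scaling, $\sL_u/\ell$ has the law of
\[
\max_{0\le x\le1/\delta}\big(W_{x+u\delta^2x^3/3}-x^2/2\big).
\]
Let $W'$ be an independent Brownian motion, and put $\sA'=\max_{x\ge0}(W'_{x^3/3}-x^2/2)$. Both $\sA$ and $\sA'$ have moments of all orders. Indeed, for $j\ge0$, the maximum of either process over $[2^j,2^{j+1}]$ exceeds $y\ge0$ with probability at most $\exp(-(y+4^j)^2/(C8^j))\le\exp(-(\sqrt y+2^j)/(2C))$. The maximum over $[0,1]$ has Gaussian tails.

For $u=0$, the displayed maximum differs from $\sA$ only if $W_x/x>1/(2\delta)$ for some $x\ge1/\delta$. By time inversion, this has probability at most $\exp(-1/(8\delta^3))$. We obtain the convergence in law and $\|\sL_0\|/\ell\ge\|\sA\|-O(\delta)$.

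For $u=1$, the process $W_{x+\delta^2x^3/3}$ has the law of $W_x+\delta W'_{x^3/3}$. So for $\delta<1$, $\sL_1/\ell$ is stochastically dominated by
\[
\max_{x\ge0}\big(W_x-(1-\delta)x^2/2\big)+\delta\sA'.
\]
The first term has the law of $(1-\delta)^{-1/3}\sA$. Hence $\|\sL_1\|/\ell\le\|\sA\|+O(\delta)$.\qed

\section{Proof of Lemma \ref{lem:game}}\label{app:game}

We work under $\PP^0$, in the filtration of $(W,W^p,W^q)$, and write $\mathbb H^2=L^2(dt\otimes\PP^0)$. For $\delta\ge0$, let $\psi_\delta(z)=\sqrt{z^2+\delta^2}$. Consider the Lipschitz BSDE
\begin{equation}\label{eq:bsde}
d\mathcal Y^\delta_t=-\frac m\sigma\big(\psi_\delta(Z^{\delta,p}_t)-\psi_\delta(Z^{\delta,q}_t)\big)dt+\sum_jZ^{\delta,j}_tdW^j_t+Z^{\delta,*}_tdW_t,\qquad\mathcal Y^\delta_T=G(e_T).
\end{equation}
Since $|\psi_\delta-\psi_0|\le\delta$, the standard stability estimate gives $Z^\delta\to Z^0$ in $\mathbb H^2$ as $\delta\to0$. Set $v_0=\mathcal Y^0_0$.

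\textit{Step (a): the smoothed gradient.} We use the following result of \cite[Sections 2 and 3]{PP92}. Suppose that the forward coefficients and the driver of a Markovian BSDE are smooth with bounded derivatives, and that the terminal function and its derivatives grow polynomially. Then the solution is a $C^{1,2}$ function of time and state, and $Z$ is its gradient times the diffusion matrix. The derivative of the solution with respect to the initial state solves the differentiated BSDE. No ellipticity is required.

For $\delta>0$, this applies to \eqref{eq:bsde} with the forward process $(t,e_t)$. Write $\mathcal Y^\delta_t=v^\delta(t,e_t)$ and set
\[
U^{\delta,i}_t=\partial_iv^\delta(t,e_t),\qquad H^{\delta,ij}_t=a_t\,\partial_{ij}v^\delta(t,e_t).
\]
Then $Z^{\delta,j}=\sigma aU^{\delta,j}$, and the matrix $H^\delta$ is symmetric. Put $\mu^{\delta,p}=m\psi_\delta'(Z^{\delta,p})$ and $\mu^{\delta,q}=-m\psi'_\delta(Z^{\delta,q})$. The differentiated equation reads, for some process $L^\delta$,
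\begin{equation}\label{eq:U}
dU^{\delta,i}_t=\sum_jH^{\delta,ij}_t(\sigma\,dW^j_t-\mu^{\delta,j}_tdt)+L^{\delta,i}_tdW_t,\qquad U^\delta_T=\nabla G(e_T).
\end{equation}
This is a linear BSDE with $|\mu^{\delta,j}|\le m$. Hence, uniformly in $\delta$,
\begin{equation}\label{eq:apriori}
\E^0\Big[\sup_t|U^\delta_t|^2+\int_0^T\big(|H^\delta_t|^2+|L^\delta_t|^2\big)dt\Big]\le C.
\end{equation}

\textit{Step (b): removing the smoothing.} The process $aU^\delta$ converges in $\mathbb H^2$. By \eqref{eq:apriori}, $\E^0\int_{T-s}^T|U^\delta_t|^2dt\le Cs$. So $U^\delta$ converges in $\mathbb H^2$ to a process $U$ with $Z^{0,j}=\sigma aU^j$. The drifts in \eqref{eq:U} are bounded in $\mathbb H^2$, and the terminal value does not depend on $\delta$. It\^o's formula for $|U^\delta-U^{\delta'}|^2$ therefore gives
\[
\sigma^2\|H^\delta-H^{\delta'}\|^2_{\mathbb H^2}+\|L^\delta-L^{\delta'}\|^2_{\mathbb H^2}\le C\|U^\delta-U^{\delta'}\|_{\mathbb H^2}.
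\]
Thus $H^\delta\to H$ and $L^\delta\to L$ in $\mathbb H^2$, and $H$ is symmetric.

Along a subsequence, $\mu^\delta$ converges weakly-$*$ in $L^\infty$ to some $\tilde\mu$. On $\{U^j\ne0\}$, $\mu^{\delta,j}$ converges in measure to $\hat\mu^j$, so $\tilde\mu^j=\hat\mu^j$ there. The products $H^{\delta,ij}\mu^{\delta,j}$ converge weakly in $\mathbb H^2$ to $H^{ij}\tilde\mu^j$. Hence $U$ has a continuous version that solves \eqref{eq:U} with $(H,L,\tilde\mu)$, and $\E^0\sup_t|U_t|^2<\infty$.

By the occupation times formula, $\int_0^T\mathbf 1_{\{U^j_t=0\}}d\langle U^j\rangle_t=0$. So $H^{ji}=0$ almost everywhere on $\{U^j=0\}$, and by symmetry $H^{ij}=0$ there too. We may therefore replace $\tilde\mu$ by $\hat\mu$:
\[
dU^i_t=\sum_jH^{ij}_t(\sigma\,dW^j_t-\hat\mu^j_tdt)+L^i_tdW_t,\qquad U_T=\nabla G(e_T).
\]
Equation \eqref{eq:bsde} with $\delta=0$ takes the form
\[
d\mathcal Y^0_t=\sum_ja_tU^j_t(\sigma\,dW^j_t-\hat\mu^j_tdt)+Z^{0,*}_tdW_t.
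\]

\textit{Step (c): change of measure.} Under $\PP^\alpha$, substitute $\sigma\,dW^j=\mu^jdt+\sigma\,d\tilde W^j$ in the last two equations. By Lemma \ref{lem:fluid}(iii), the square roots of the brackets of the stochastic integrals are $\PP^\alpha$-integrable. These integrals are thus martingales. The first equation gives \eqref{eq:grad}. The second gives \eqref{eq:regret}, because $(\mu^p-\hat\mu^p)U^p\le0\le(\mu^q-\hat\mu^q)U^q$.\qed

\end{document}
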